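\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{numexmp}[thm]{Numerical Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ros}{\rho_{\mathrm{os}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\re}{Re}

\title{When Is One-Shot Coupling Tight?\\ A Cone Criterion for Autoregressive Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
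One-shot coupling drives two copies of a Markov chain with common random numbers and tries to merge them only at the final step. Sixta and Rosenthal observed that it seems to give the true geometric rate of convergence. We determine when it does for the process $X_n=g_n(X_{n-1})+Z_n$ in $\R^d$, assuming neither contractivity nor reversibility. Suppose that the Jacobians of the maps have no common invariant subspace and that the rate is not set by excursions to infinity. The answer then depends only on the set of Jacobians, and not on the noise. The coupling is tight if and only if the Jacobians carry each of a sequence of uniformly pointed cones into the next. In that case it is sharp up to a constant, and otherwise it loses an exponential factor. We also give a criterion for the reducible case. For the Langevin algorithm in the plane, tightness is equivalent to total positivity of the target after a rotation. For the asymmetric ARCH process with a finite fourth moment, it is equivalent to the absence of asymmetry. For random-coefficient models it is undecidable.
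\end{abstract}

\tableofcontents

\section{Introduction}

A coupling bound on the convergence rate of a Markov chain can fall short for two reasons. The estimates applied to the coupling may be wasteful, or the coupling itself may be slower than the chain. Better analysis can repair the first defect but not the second, so it is useful to be able to tell them apart.

One-shot coupling is due to Roberts and Rosenthal \cite{oneshot} and was developed in \cite{madras}. Sixta and Rosenthal \cite{source} reduced it to a contraction condition and a coalescing condition, and applied it to random-functional autoregressive processes and ARCH processes. They recovered the exact rate for normal autoregressions and for a regression Gibbs sampler, and suggested that the method generates tight rates. Contraction estimates for common random numbers can be improved by grouping steps or by weighting the metric \cite{steinsaltz,qin,qu}, but these refinements leave the coupling unchanged. We therefore ask: \emph{for which autoregressive processes does the failure probability of one-shot coupling decay at the true rate of convergence?}

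The Cone Theorem \ref{thm:cone} answers this with a condition from linear algebra. Neither rate is computable in general, and both depend on the noise. Nevertheless, whether they are equal can be read off from the set of Jacobians of the maps. In the typical case they are equal exactly when the maps are all increasing, or all decreasing, with respect to one fixed convex cone. In general the cone may turn with time, but it cannot vary in space.

It is classical that an order leads to sharp coupling rates \cite{lund,chenwang}. Recently, Sixta and Rosenthal \cite{crn} gave monotonicity conditions under which common random numbers minimize the expected distance among coordinatewise couplings, and noted that optimality has not been characterized. Doukhan and Truquet \cite{doukhan} gave ergodic autoregressions for which common random numbers behave badly. The main contribution here is the necessity of the cone condition.

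Two earlier works are closest to that direction. Burdzy and Kendall \cite{burdzy} proposed that a coupling misses the spectral gap when the two copies can exchange places, and proved results of this kind for finite reversible chains and planar reflecting Brownian motion. Protasov \cite{protasov} characterized the finite irreducible families of matrices that share a cone, by comparing the mean norm of their independent products with the mean matrix. Our starting point is the same as theirs, and goes back to Wielandt \cite{wielandt}: equal rates should force equality in a triangle inequality. Here, however, the Jacobians along a path are dependent, the leading eigenvalue may be complex, the maps may fold, and the two copies need not stay close. Note also that we study one given coupling, not the existence of some efficient coupling.

Section \ref{sec:background} fixes notation and Section \ref{sec:cone} contains the main theorems. Sections \ref{sec:ar} and \ref{sec:arch} apply them to autoregressive and ARCH processes. The longer proofs are deferred to the appendix, Section \ref{sec:appendix}.

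\section{Background and notation}\label{sec:background}

Throughout, $|\cdot|$ is the Euclidean norm and $\R_+=[0,\infty)$. The letters $C,c$ denote positive constants that do not depend on $n$. For a nonnegative sequence we write $\rate(a_n)=\limsup_n a_n^{1/n}$.

\subsection{The process}

Let $g_1,g_2,\ldots$ be i.i.d.\ random $C^1$ maps from $\R^d$ to $\R^d$. Let $Z_1,Z_2,\ldots$ be i.i.d.\ with density $q$ and independent of the maps. We study the random-functional autoregressive process
\begin{equation}\label{eq:process}
X_n=g_n(X_{n-1})+Z_n,
\end{equation}
whose transition operator is denoted by $P$. Let $\G$ be the support of the law of $g_1$, for locally uniform convergence of maps and their derivatives. The \emph{set of Jacobians} is
$$\M=\{Dg(x): g\in\G,\ x\in\R^d\}.$$

\begin{assum}\label{as:main}
There is a continuous $V:\R^d\to[1,\infty)$ with $V(x)\ge|x|$ and $V(x+y)\le V(x)V(y)$, and the following hold.
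\begin{enumerate}
\item \textbf{Lipschitz condition:} For some $L<\infty$, every $g\in\G$ is $L$-Lipschitz.
\item \textbf{Noise condition:} The density $q$ is positive, continuous and weakly differentiable, and $\int(q+|\nabla q|)V<\infty$.
\item \textbf{Drift condition:} $PV\le\kappa V+\gamma$ for some $\kappa\in(0,1)$ and $\gamma<\infty$.
\end{enumerate}
\end{assum}

Call the maps \emph{dissipative} if $\|g(x)\|\le a\|x\|+C$ for some norm, some $a<1$ and all $g\in\G$. For dissipative $L$-Lipschitz maps with nondegenerate normal noise, Assumption \ref{as:main} holds with $\kappa$ as small as we like. Indeed, scale the norm so that $\|x\|\ge|x|$ and take $V=(1+\|x\|)^p$ with $p$ large.

\subsection{The true rate and the one-shot rate}

Let $t_n(x,x')=\sup_A|P^n(x,A)-P^n(x',A)|$ be the total variation distance between two copies of the chain. From now on $X_n$ and $X_n'$ start at $x$ and $x'$ and use the same maps and noises, and
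$$\Delta_n=X_n'-X_n=g_n(X'_{n-1})-g_n(X_{n-1}).$$
One-shot coupling at time $n$ changes only the last pair of noises, which it chooses to maximize the probability that the copies meet. It fails with probability
$$p_n(x,x')=E[\tau(\Delta_n)],\qquad \tau(\delta)=\frac12\int|q(z+\delta)-q(z)|\,dz,$$
and $t_n\le p_n$ by the coupling inequality. We have
\begin{equation}\label{eq:tau}
c\min(1,|\delta|)\le\tau(\delta)\le C\min(1,|\delta|).
\end{equation}
The upper bound holds because $\nabla q$ is integrable. For the lower bound, use $2\tau(\delta)\ge|\hat q(\xi)||1-e^{i\xi\cdot\delta}|$ with $\xi$ parallel to $\delta$ and of length $\xi_0/\max(1,|\delta|)$, for a small fixed $\xi_0>0$.

\begin{defn}[Tightness]
The \emph{true rate} and the \emph{one-shot rate} are
$$\rho=\sup_{x,x'}\rate(t_n(x,x')),\qquad \ros=\sup_{x,x'}\rate(p_n(x,x')).$$
Thus $\rho\le\ros$. One-shot coupling is \emph{tight} if $\rho=\ros$.
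\end{defn}

Any rate obtained by bounding $p_n$ for all starting points is at least $\ros$, whatever metric or grouping of steps is used. This includes the constant $D$ in the Sideways Theorem of \cite{source}.

Under Assumption \ref{as:main} the chain is irreducible and aperiodic and balls are small sets. Hence it has a stationary distribution $\pi$ with $\pi(V)<\infty$ \cite[Theorem 16.0.1]{meyn}. Let $B_V$ be the space of measurable complex functions with $\|\phi\|_V=\sup|\phi|/V<\infty$. Put $T\phi=P\phi-\pi(\phi)$, and let $r$ be the spectral radius of $T$ on $B_V$. Then
\begin{equation}\label{eq:tT}
t_n(x,x')\le (V(x)+V(x'))\|T^n\|,
\end{equation}
so $\rho\le r$. The next proposition is a converse. It is based on the quasi-compactness method, for which see \cite{guibourg}.

\begin{prop}\label{prop:spectral}
Suppose that Assumption \ref{as:main} holds and $r>\kappa$. Then there are finitely many pairs $(x_i,x_i')$ such that $\|T^n\|\le C\max_i t_n(x_i,x_i')$ for all large $n$. In particular $\rho=r$. Moreover, $Pf=\lambda f$ for some nonconstant $f\in B_V\cap C^1$ and some complex $\lambda$ with $|\lambda|=\rho$.
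\end{prop}

We prove this in Section \ref{pf:spectral}.

\subsection{Cones}

A closed convex cone $K\subset\R^d$ is \emph{proper} if it spans $\R^d$ and $K\cap(-K)=\{0\}$. By the Perron--Frobenius theorem for cones \cite[Chapter 1]{berman}, if $K$ is proper and $MK\subset K$, then the spectral radius of $M$ is an eigenvalue of $M$ with an eigenvector in $K$.

A subspace $W$ is \emph{invariant} if $MW\subset W$ for all $M\in\M$. The set $\M$ is \emph{irreducible} if only $\{0\}$ and $\R^d$ are invariant. It is \emph{primitive} if for every $v\ne0$ there is an $n\ge1$ such that the vectors $M_n\cdots M_1v$, $M_i\in\M$, span $\R^d$. A primitive set is irreducible, and a set that spans the space of $d\times d$ matrices is primitive.

\begin{lem}\label{lem:primitive}
An irreducible set that contains a symmetric positive definite matrix is primitive.
\end{lem}

We prove this in Section \ref{pf:examples}.

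\begin{defn}[Moving cone]
Let $W$ be an invariant subspace. A \emph{moving cone modulo $W$} is a sequence $(K_n)_{n\ge0}$ of closed convex cones in $\R^d$, with $K_0\not\subset W$, such that
\begin{enumerate}
\item $MK_n\subset K_{n+1}$ for all $M\in\M$ and $n\ge0$;
\item there is a bounded sequence of linear functionals $\ell_n$ with $\ell_n(v)\ge\dist(v,W)$ for all $v\in K_n$.
\end{enumerate}
When $W=\{0\}$ we simply say \emph{moving cone}.
\end{defn}

\section{The Cone Theorem}\label{sec:cone}

\begin{thm}[Cone Theorem]\label{thm:cone}
Suppose that Assumption \ref{as:main} holds and $\ros>\kappa$. If $\M$ is irreducible, the following are equivalent.
\begin{enumerate}
\item[(a)] One-shot coupling is tight.
\item[(b)] There is a moving cone.
\item[(c)] For every sufficiently large ball $B$ centred at $0$ there is a $C$ such that, for all large $n$,
$$\sup_{x,x'\in B}p_n(x,x')\le C\sup_{x,x'\in B}t_n(x,x').$$
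\end{enumerate}
If $\M$ is primitive, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] There are a proper cone $K$ and a sign $\zeta\in\{-1,1\}$ such that $\zeta MK\subset K$ for all $M\in\M$.
\end{enumerate}
Condition (d) implies (a) and (c) even if $\M$ is reducible.
\end{thm}

Conditions (b) and (d) involve neither the noise nor the probabilities with which the maps are chosen. When $d=1$, the theorem says that one-shot coupling is tight exactly when the maps in $\G$ are all nondecreasing or all nonincreasing. For dissipative maps with normal noise, the hypothesis $\ros>\kappa$ excludes only the case $\ros=0$, where tightness is trivial.

A reducible chain, such as a product of two chains, needs a cone only in its slowest part. The general statement is as follows.

\begin{thm}\label{thm:reducible}
Suppose that Assumption \ref{as:main} holds and $\ros>\kappa$. One-shot coupling is tight if and only if there are an invariant subspace $W$, a moving cone $(K_n)$ modulo $W$ and starting points with $x'-x\in K_0$ such that $\rate(E[\dist(\Delta_n,W)])\ge\ros$.
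\end{thm}

The next two examples show that the cone must be allowed to move, and that the hypothesis $\ros>\kappa$ cannot be relaxed to $\ros\ge\kappa$.

\begin{exmp}[Negative feedback]
Let $g(x_1,x_2)=(-h_2(x_2),h_1(x_1))$ with $\frac14\le h_i'\le\frac12$, and let the noise be standard normal. Each Jacobian maps every quadrant into the next one, so the quadrants form a moving cone. The Jacobians have no real eigenvalues. Hence $\M$ is irreducible and the coupling is tight, although (d) fails.
\end{exmp}

\begin{exmp}[A rate set at infinity]
Let $X_n=\theta_nX_{n-1}+Z_n$, with $\theta_n$ uniform on $\{-1,0,1\}$ and $Z_n\sim N(0,1)$. There is no moving cone. Assumption \ref{as:main} holds with $V=1+|x|$ and $\kappa=2/3$, and $p_n=(2/3)^n\tau(x'-x)$. The means of $\cos(X_n/\sqrt n)$ from the starting points $0$ and $1$ differ by $(2/3)^ne^{-1/2}(1-\cos n^{-1/2})$. So $\rho=\ros=\kappa$.
\end{exmp}

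The proofs rest on two lemmas, both under Assumption \ref{as:main}. The first says that there is no cancellation inside a moving cone.

\begin{lem}\label{lem:upper}
If $(K_n)$ is a moving cone modulo $W$ and $x'-x\in K_0$, then
$$E[\dist(\Delta_n,W)]\le C(V(x)+V(x'))\|T^n\|,$$
where $C$ does not depend on $x,x'$.
\end{lem}
\begin{proof}
Since $\Delta_n=\int_0^1Dg_n(X_{n-1}+t\Delta_{n-1})\Delta_{n-1}\,dt$, induction gives $\Delta_n\in K_n$. Therefore $E[\dist(\Delta_n,W)]\le E[\ell_n(\Delta_n)]=T^n\ell_n(x')-T^n\ell_n(x)$. The $\ell_n$ are bounded in $B_V$ because $V(x)\ge|x|$.
\end{proof}

The second lemma is the main step. Its proof occupies Section \ref{pf:key}.

\begin{lem}\label{lem:key}
Suppose that $\ros=\rho>\kappa$. Then there are a complex number $\zeta$ with $|\zeta|=1$, a family $\Lambda$ of real-linear maps $\R^d\to\mathbb C$ with common kernel $W$, and a vector $v\notin W$ such that
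\begin{enumerate}
\item[(i)] $\zeta^{-1}\omega M\in\Lambda$ for all $\omega\in\Lambda$ and $M\in\M$;
\item[(ii)] $\omega(v)\in\R_+$ for all $\omega\in\Lambda$;
\item[(iii)] $\rate(E[\dist(\Delta_n,W)])\ge\rho$ for some starting points with $x'-x=v$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:reducible}]
If the condition holds, then Lemma \ref{lem:upper} gives $r\ge\ros>\kappa$. Proposition \ref{prop:spectral} then gives $\rho=r\ge\ros$.

Conversely, suppose that the coupling is tight. With the objects of Lemma \ref{lem:key}, put
\begin{equation}\label{eq:Kn}
K_n=\{w\in\R^d:\omega(w)\in\zeta^n\R_+\text{ for all }\omega\in\Lambda\}.
\end{equation}
These are closed convex cones. By (i), $W$ is invariant and $MK_n\subset K_{n+1}$. By (ii), $v\in K_0$. Choose $\omega_1,\ldots,\omega_k\in\Lambda$ with common kernel $W$. For $w\in K_n$,
$$\re\Big(\zeta^{-n}\sum_i\omega_i(w)\Big)=\sum_i|\omega_i(w)|\ge c\dist(w,W).$$
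So $(K_n)$ is a moving cone modulo $W$, and (iii) completes the proof.
\end{proof}

\begin{proof}[Proof of the Cone Theorem \ref{thm:cone}]
(a)$\Rightarrow$(b). The subspace $W$ in Theorem \ref{thm:reducible} is invariant and is not $\R^d$, so it is $\{0\}$.

(b)$\Rightarrow$(c). The span of $\bigcup_jK_j$ is invariant and nonzero, so $\R^d$ has a basis of vectors $v_i\in K_{j_i}$. Join $x,x'\in B$ by $d$ segments parallel to the $v_i$. Their endpoints stay in a bounded set. Apply Lemma \ref{lem:upper} to the endpoints of the $i$th segment, in the appropriate order, with the moving cone $(K_{j_i+n})_{n\ge0}$. The triangle inequality and \eqref{eq:tau} give
$$\sup_{x,x'\in B}p_n(x,x')\le C\|T^n\|$$
for every ball $B$. Hence $r\ge\ros>\kappa$, and (c) follows from Proposition \ref{prop:spectral} once $B$ contains the points $x_i,x_i'$.

(c)$\Rightarrow$(a). By \eqref{eq:tT}, $r\ge\ros>\kappa$. Proposition \ref{prop:spectral} gives $\rho=r\ge\ros$.

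If (d) holds, then $K_n=\zeta^nK$ is a moving cone that already spans $\R^d$. The last two arguments then need no irreducibility.

Finally, suppose that (a) holds and $\M$ is primitive, and consider the cones \eqref{eq:Kn}, for which $W=\{0\}$. By primitivity some $K_n$ spans $\R^d$. The ranges of the matrices in $\M$ together span $\R^d$, so $K_{n+1}$ spans $\R^d$ too. A nonzero $\omega\in\Lambda$ thus takes all its values in $\zeta^n\R\cap\zeta^{n+1}\R$, which forces $\zeta=\pm1$. Then $K_{n+1}=\zeta K_n$, and (d) holds with $K=K_n$.
\end{proof}

\section{Random-functional autoregressive processes}\label{sec:ar}

In this section the noise is nondegenerate normal and the maps are dissipative, so $\kappa$ can be taken arbitrarily small.

\subsection{A non-linear autoregressive process}

\begin{exmp}\label{ex:sin}
Let $X_n=g(X_{n-1})+Z_n$ with $g(x)=\frac12(x-\sin x)$ and $Z_n\sim N(0,1)$.
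\end{exmp}

For this process, \cite{source} obtains the rate $0.813$ by simulation, and \cite{qin} obtains $0.814$ in Wasserstein distance under weaker assumptions on the noise. Both are far from the true rate, but the coupling is not at fault.

\begin{thm}\label{thm:sin}
In Example \ref{ex:sin} one-shot coupling is tight, and $0.196\le\rho\le1/3$. With $G=g+g^3$, for all $n\ge1$,
$$t_n(x,x')\le\frac{|G(x')-G(x)|}{\sqrt{2\pi}}\,3^{1-n}.$$
\end{thm}

The upper bound uses a weighted metric in the manner of \cite{steinsaltz}. The required estimate is verified in Section \ref{pf:examples}.

\begin{lem}\label{lem:sin}
For all $u\in\R$, $\frac{d}{du}E[G(u+Z_1)]\le\frac13(1+3u^2)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:sin}]
Let $x<x'$. Since $g$ is strictly increasing, $X_n<X_n'$ for all $n$. We have $\frac{d}{du}E[g(u+Z_1)]=\frac12(1-e^{-1/2}\cos u)\ge0.196$, so $E[\Delta_n]\ge0.196^{n-1}\Delta_1$. Lemma \ref{lem:upper} and Proposition \ref{prop:spectral} give $\rho=r\ge0.196$, and (d) gives tightness.

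Integrating Lemma \ref{lem:sin} from $g(X_{n-1})$ to $g(X'_{n-1})$ gives
$$E[G(X_n')-G(X_n)]\le\tfrac13E[G(X'_{n-1})-G(X_{n-1})].$$
The stated bound follows because $\Delta_n\le G(X'_{n-1})-G(X_{n-1})$ and $\tau(\delta)\le|\delta|/\sqrt{2\pi}$.
\end{proof}

\begin{numexmp}
For $x=1$ and $x'=2$ the bound is at most $0.251\cdot3^{1-n}$. It falls below $0.01$ at iteration $4$, compared with iteration $20$ in \cite{source}.
\end{numexmp}

\subsection{Perturbations of the autoregressive normal process}

Let $X_n=AX_{n-1}+Z_n$, where $A$ is invertible with spectral radius less than $1$. For any $v\ne0$ the rays $\R_+A^nv$ form a moving cone, so one-shot coupling is tight by Theorem \ref{thm:reducible}. This can be an accident of linearity.

\begin{thm}\label{thm:stable}
The following are equivalent.
\begin{enumerate}
\item For some $\varepsilon>0$, one-shot coupling is tight for every deterministic $C^1$ map $g$ with $\sup_x\|Dg(x)-A\|<\varepsilon$.
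\item The matrix $A$ has exactly one eigenvalue of maximal modulus, counted with algebraic multiplicity.
\end{enumerate}
\end{thm}

Of the two $100$-dimensional examples in \cite{source}, the tridiagonal one is therefore stably tight, while the one with $A=\frac12I$ is not.

\begin{proof}
For small $\varepsilon$, the map $g$ is dissipative and $|g(x')-g(x)|\ge c|x'-x|$. So $\ros>0$ and the Cone Theorem applies.

Suppose that 2 holds, with leading eigenvalue $\lambda\in\R$ and eigenvector $e$. Give the complementary $A$-invariant subspace a norm in which $A$ has norm less than $|\lambda|$. Let $K=\{te+w:\|w\|\le t\}$, with $w$ in that subspace. Then $A/\lambda$ maps $K\setminus\{0\}$ into the interior of $K$. So do all nearby matrices, and (d) holds.

Suppose that 2 fails. We claim that there are matrices $A_{1},A_{-1}$ arbitrarily near $A$ such that the spectral radius of $\zeta A_\zeta$ is not an eigenvalue of $\zeta A_\zeta$, for $\zeta=\pm1$. If $A$ has a nonreal or repeated eigenvalue of maximal modulus, perturb a $2\times2$ diagonal block of its real Schur form to make a nonreal pair strictly dominant. Otherwise the leading eigenvalues are real and opposite, and we make each of them strictly dominant in turn. This proves the claim.

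Extend $A_{1},A_{-1}$ to a finite family $(A_i)$ near $A$ that spans all $d\times d$ matrices. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, choose points $y_i$ far apart, and put
$$g(x)=Ax+\sum_i\chi(x-y_i)(A_i-A)(x-y_i).$$
Then $Dg$ is uniformly near $A$ and $Dg(y_i)=A_i$. So $\M$ is primitive, and (d) fails by the Perron--Frobenius theorem.
\end{proof}

\subsection{The unadjusted Langevin algorithm}

\begin{exmp}\label{ex:ula}
For a target density proportional to $e^{-\Psi}$ with $\Psi\in C^2(\R^d)$, let
$$X_n=X_{n-1}-h\nabla\Psi(X_{n-1})+Z_n,\qquad Z_n\sim N(0,2hI).$$
Assume that $h\sup\|\nabla^2\Psi\|<1$ and that $x\mapsto x-h\nabla\Psi(x)$ is dissipative. The second condition follows from the first when $\Psi$ is strongly convex.
\end{exmp}

Say that $\Psi$ \emph{splits} if $\Psi(y+z)=\Psi_1(y)+\Psi_2(z)$ for some nontrivial orthogonal decomposition of $\R^d$.

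\begin{thm}\label{thm:ula}
The following hold in Example \ref{ex:ula}.
\begin{enumerate}
\item If $\Psi$ does not split, one-shot coupling is tight if and only if the matrices $I-h\nabla^2\Psi(x)$ preserve a common proper cone.
\item If $d=2$, it is tight if and only if there are orthonormal coordinates in which $\partial_1\partial_2\Psi\le0$ everywhere, that is, in which $e^{-\Psi}$ is totally positive of order two.
\item If $d\ge2$ and $\Psi$ is rotationally symmetric, it is tight if and only if the target is normal.
\end{enumerate}
\end{thm}

\begin{proof}
We have $\ros\ge1-h\sup\|\nabla^2\Psi\|>0$, and the Jacobians are symmetric positive definite.

1. The orthogonal complement of an invariant subspace is invariant, so $\M$ is reducible only if $\Psi$ splits. Hence $\M$ is primitive by Lemma \ref{lem:primitive}. The Perron--Frobenius theorem excludes the sign $\zeta=-1$ in (d).

2. If $\partial_1\partial_2\Psi\le0$, the Jacobians have nonnegative entries and (d) holds. Conversely, suppose that the coupling is tight. If $\Psi$ splits, then $\partial_1\partial_2\Psi=0$ in suitable coordinates. Otherwise the Jacobians preserve a proper cone and, being symmetric, also its dual cone. The opening angles of the two cones add up to $\pi$, so in suitable coordinates one of them lies in $\R_+^2$. Each $M\in\M$ then has a leading unit eigenvector $e\in\R_+^2$. Writing $M=\mu_2I+(\mu_1-\mu_2)ee^T$ with $\mu_1\ge\mu_2$, we get $-h\,\partial_1\partial_2\Psi=M_{12}\ge0$.

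3. For a normal target, $\M$ consists of one positive multiple of $I$ and (d) holds. Otherwise the radial and tangential eigenvalues of the Hessian differ at some radius. So there are $\mu\ne\mu'$ such that $M_e=\mu ee^T+\mu'(I-ee^T)$ belongs to $\M$ for every unit vector $e$. These matrices form an irreducible set, so $\Psi$ does not split. Given a proper cone $K$, choose $w$ with $w\cdot v>0$ for all $v\in K\setminus\{0\}$. For a suitable $e$ the leading eigenspace of $M_e$ lies in $w^\perp$, and then $M_e$ does not preserve $K$.
\end{proof}

\subsection{Random-coefficient autoregressive models}

In general dimension there is no finite test for tightness. Protasov \cite{protasov} showed that the existence of a common invariant cone is undecidable. We give a reduction of that kind which produces a primitive family.

\begin{thm}\label{thm:undecidable}
Let $X_n=A_nX_{n-1}+Z_n$, where $Z_n\sim N(0,I)$ and $A_n$ is uniform on a finite set $\M$ of rational matrices of norm at most $1/2$. No algorithm decides, given $\M$, whether one-shot coupling is tight.
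\end{thm}

\begin{proof}
Given integer square matrices $B_1,\ldots,B_k$ and integer vectors $u,v$, it is undecidable whether $u^TBv\ge0$ for every product $B$ of the $B_i$, the empty product included \cite[Section II.12]{salomaa}. Restrict to the span of the vectors $Bv$, and factor out the common kernel of the functionals $u^TB$. Both steps are effective over $\mathbb Q$ and preserve the numbers $u^TBv$. If no dimension is left, the answer is yes. Otherwise we may assume that the $Bv$ span $\R^d$ and that the $u^TB$ separate points.

Let $\M$ consist of small positive rational multiples of $I$, $vu^T$ and $B_1,\ldots,B_k$. A nonzero invariant subspace contains $v$, and hence is $\R^d$. The multiple of $I$ makes $\M$ primitive by Lemma \ref{lem:primitive}. It also gives $\ros>0$ and excludes $\zeta=-1$ in (d). So the coupling is tight exactly when $\M$ preserves a proper cone.

If all $u^TBv\ge0$, then $\{w:u^TBw\ge0\text{ for all }B\}$ is such a cone. Conversely, let $K$ be such a cone. Since $vu^TK\subset K$, after possibly replacing $(u,v)$ by $(-u,-v)$ we have $v\in K$ and $u^T\ge0$ on $K$. Hence all $u^TBv\ge0$.
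\end{proof}

\section{Autoregressive conditional heteroscedastic processes}\label{sec:arch}

Taking logarithms turns multiplicative noise into additive noise, with the sign of the previous innovation selecting the random map. We carry this out for the asymmetric ARCH process. The GARCH(1,1) process of \cite{source} is not covered, because the noise in its volatility recursion does not have full support.

\begin{exmp}[Asymmetric ARCH process]\label{ex:arch}
Let $X_n=h(X_{n-1})Z_n$, where $h(x)=\sqrt{(ax+b)^2+c^2}$, $c\neq0$ and $Z_n\sim N(0,1)$. Assume $0<3a^4<a^2$, that is, $0<|a|<1/\sqrt3$. This is slightly stronger than the fourth moment condition $3a^4<1$, and it is the range to which the ARCH statement in the abstract refers. As before, one-shot coupling uses common $Z_1,\ldots,Z_{n-1}$ and a maximal coupling at step $n$.
\end{exmp}

\begin{thm}\label{thm:arch}
In Example \ref{ex:arch}, one-shot coupling is tight if and only if $b=0$. In that case $\rho=\ros=a^2$.
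\end{thm}

\begin{proof}
Put $Y_n=\log|X_n|$. For $n\ge2$,
$$Y_n=g_n(Y_{n-1})+\log|Z_n|,\qquad g_n(y)=\log h\big(\operatorname{sgn}(Z_{n-1})e^y\big).$$
The signs and moduli of the $Z_n$ are independent, so this recursion has the form \eqref{eq:process}. Let $P,T,r$ refer to it. Its set of Jacobians is the bounded set
$$\M=\{ax(ax+b)/h(x)^2:x\ne0\},$$
which contains numbers of both signs exactly when $b\ne0$.

The noise density is $q(z)=\sqrt{2/\pi}\exp(z-e^{2z}/2)$. Take $V(y)=1+|y|+e^{4y}$. Then $PV$ is bounded on every left half-line, and $PV(y)=(3a^4+o(1))e^{4y}$ as $y\to\infty$. So Assumption \ref{as:main} holds with some $\kappa<a^2$. The function $\phi(y)=e^{2y}$ satisfies $P\phi=a^2\phi+b^2+c^2$, so $a^2$ is an eigenvalue of $T$. By Proposition \ref{prop:spectral}, $\rho^Y=r\ge a^2>\kappa$.

The chain $Y$ started at $y$ is obtained by starting $X$ at $\pm e^y$ with a random sign. Hence $\rho^Y\le\rho^X$ and $\ros^Y\le\ros^X$. Also, from any fixed $X_0$ the law of $X_n$ is symmetric for $n\ge1$, and $E[V(Y_1)]<\infty$. Thus $t_n^X\le C\|T^{n-1}\|$, and so $\rho^X=\rho^Y$.

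If $b\ne0$, the Cone Theorem gives $\ros^X\ge\ros^Y>\rho^Y=\rho^X$. If $b=0$, the order of $|X_n|$ and $|X_n'|$ is preserved and $\log h(x)$ is a Lipschitz function of $x^2$. Therefore
$$p^X_{n+1}\le C\,E|X_n'^2-X_n^2|=Ca^{2n}|x'^2-x^2|,$$
and $\ros^X\le a^2\le\rho^X$.
\end{proof}

\begin{numexmp}
The parameters $a=0.5$, $b=3$, $c=5$ simulated in \cite{source} fall under Theorem \ref{thm:arch}. No estimate of the failure probability of this coupling can reach the true rate for that process.
\end{numexmp}

\section{Appendix}\label{sec:appendix}

For $\phi\in B_V$ write $\tilde\phi(u)=E[\phi(u+Z_1)]$, so that $P\phi(x)=E[\tilde\phi(g_1(x))]$. From $V(u)/V(-z)\le V(u+z)\le V(u)V(z)$ we get $cV\le\tilde V\le CV$.

\subsection{Proof of Proposition \ref{prop:spectral}}\label{pf:spectral}

Translation is continuous in $L^1(V\,dz)$. By the noise condition, $\tilde\phi$ is therefore $C^1$, with $\nabla\tilde\phi(u)=-\int\phi(u+z)\nabla q(z)\,dz$ and $|\tilde\phi|+|\nabla\tilde\phi|\le C\|\phi\|_VV$. For $|x|\le R$ we have $V(g_1(x))\le C_RV(g_1(0))$, and $E[V(g_1(0))]\le C\,PV(0)<\infty$. Hence $P\phi$ is $C^1$, and
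$$|P\phi(x)|+|\nabla P\phi(x)|\le C_R\|\phi\|_V\qquad\text{for }|x|\le R.$$
By the Arzel\`a--Ascoli theorem, $1_{\{|x|\le R\}}P$ is compact on $B_V$. By the drift condition, $\|1_{\{|x|>R\}}P\|\le\kappa+\gamma/R$. So the essential spectral radius of $T$ is at most $\kappa$.

Since $r>\kappa$, there is an $f\neq0$ with $Tf=\lambda f$ and $|\lambda|=r$. Then $\pi(f)=0$. It follows that $Pf=\lambda f$, and that $f$ is nonconstant and $C^1$.

Choose $s\in(\kappa,r)$ such that $T$ has no spectrum of modulus $s$. Let $Q$ be the finite rank spectral projection for the spectrum of modulus greater than $s$. Then $\|T^n-T^nQ\|\le Cs^n$, and the operators $T^nQ$ span a finite-dimensional space $\mathcal A$.

We claim that if $A\in\mathcal A$ maps all bounded functions to constants, then $A=0$. The range of $Q$ contains no nonzero constant, since $T1=0$. So $A$ annihilates bounded functions. For $\phi\in B_V$ we have $|T^n\phi|\le\|\phi\|_V(\kappa^nV+C)$. Thus $T^n\phi$ is a bounded function plus a function of norm at most $\kappa^n\|\phi\|_V$, and
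$$\|T^nA\phi\|_V=\|AT^n\phi\|_V\le C\kappa^n.$$
All eigenvalues of $T$ on the range of $Q$ have modulus greater than $\kappa$, so $A\phi=0$. This proves the claim.

The functionals $A\mapsto A\phi(x')-A\phi(x)$ with $|\phi|\le1$ therefore separate the points of $\mathcal A$. Finitely many of them suffice, and the maximum of their moduli is a norm on $\mathcal A$. By equivalence of norms,
$$\|T^n\|\le C\max_it_n(x_i,x_i')+Cs^n.$$
As $\|T^n\|\ge r^n$, the last term can be absorbed for large $n$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{pf:key}

Assume $\ros=\rho>\kappa$. Take $f$ and $\lambda$ from Proposition \ref{prop:spectral}, and write $\lambda=\rho\zeta$. The mean of $f(X_n')-f(X_n)$ is $\lambda^n(f(x')-f(x))$. We will show that, unless a cone exists, this mean suffers a fixed amount of cancellation at a positive fraction of the steps. The distance between the copies must then decay more slowly than $\rho^n$.

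\subsubsection{A translation invariant family of functions}

Let $\F$ be the family of all functions
\begin{equation}\label{eq:F}
\phi(u)=\zeta^{-n}f\big(z_n+g_n(\cdots z_1+g_1(z_0+u)\cdots)\big),
\end{equation}
where $n\ge0$, $g_i\in\G$ and $z_i\in\R^d$. It is closed under translations of the argument and under $\phi\mapsto\zeta^{-1}\phi\circ g$. Consequently
\begin{equation}\label{eq:closed}
\big(u\mapsto\zeta^{-1}\phi(g(y+u)-g(y))\big)\in\F\qquad\text{for }\phi\in\F,\ g\in\G,\ y\in\R^d.
\end{equation}

Let $\Phi_n$ be the function \eqref{eq:F} with independent random maps and noises, distributed as in \eqref{eq:process}. Then $E[\Phi_n(u)]=\rho^n\tilde f(u)$. The values and derivatives of \eqref{eq:F} are continuous in the $g_i$ and $z_i$, and $q>0$. So a closed condition on these values or derivatives that holds almost surely for every $\Phi_n$ holds for every $\phi\in\F$. We call this the \emph{support principle}.

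Define
\begin{align*}
N&=\{\delta\in\R^d:\phi(\delta)=\phi(0)\text{ for all }\phi\in\F\},\\
W&=\{w\in\R^d:D\phi(0)w=0\text{ for all }\phi\in\F\}.
\end{align*}
By translation invariance, $N$ is the closed group of common periods of $\F$, and $W$ is a subspace contained in $N$. In particular, $f$ and $\tilde f$ are $N$-periodic, and a shortest vector in a coset of $N$ is orthogonal to $W$.

Call $\delta\in\R^d$ \emph{aligned} if the numbers $\phi(\delta)-\phi(0)$, $\phi\in\F$, all lie on one ray $\alpha\R_+$ with $|\alpha|=1$. We record two facts.
\begin{enumerate}
\item[(F1)] For $g\in\G$ and $y\in\R^d$, the map $\delta\mapsto g(y+\delta)-g(y)$ sends aligned vectors to aligned vectors, and $N$ into $N$. This follows from \eqref{eq:closed}.
\item[(F2)] If $\delta\notin N$ is aligned, then $f(x+\delta)\ne f(x)$ for some $x$. Otherwise each $\Phi_n(\delta)-\Phi_n(0)$ would have mean zero and lie on a ray. It would then vanish almost surely, and the support principle would give $\delta\in N$.
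\end{enumerate}

\subsubsection{Returns to a ball}

Call a coupling $(Y_n,Y_n')$ of two copies \emph{admissible} if they start at fixed points, use the same maps, and draw their $n$th noises from a coupling of $q$ with itself that depends only on
$$U_n=g_n(Y_{n-1}),\qquad U_n'=g_n(Y_{n-1}').$$
The pair $(X_n,X_n')$ is admissible. Let $\HH_n$ be generated by $g_1,\ldots,g_n$ and the noises before time $n$, and let $H_n=\tilde V(U_n)+\tilde V(U_n')\ge2$. Given $R$, call $n\ge1$ a \emph{visit} if $|U_n|,|U_n'|\le R$. Let $\nu_n$ be the number of visits strictly before $n$.

\begin{lem}\label{lem:visits}
There are $R,\varepsilon>0$ and $s<\rho$ such that every admissible coupling satisfies $E[H_n;\,\nu_n\le\varepsilon n]\le Cs^n$.
\end{lem}
\begin{proof}
The drift condition gives $E[H_{n+1}\mid\HH_n]\le\kappa H_n+2\gamma$. Fix $s_0\in(\kappa,\rho)$. For large $R$, the right side is at most $s_0H_n$ when $n$ is not a visit. For some $\Gamma\ge1$, it is always at most $\Gamma s_0H_n$. So $s_0^{-n}\Gamma^{-\nu_n}H_n$ is a supermartingale, and $E[H_1]<\infty$. Choose $\varepsilon$ such that $s=\Gamma^\varepsilon s_0<\rho$.
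\end{proof}

Fix these $R,\varepsilon,s$. For the pair $(X_n,X_n')$ put
$$S_n=\rho^{-n}|\tilde f(U_n')-\tilde f(U_n)|.$$
Since $E[\tilde f(U_{n+1})\mid\HH_n]=\lambda\tilde f(U_n)$, and likewise for $U_n'$, this is a submartingale. Also $E[S_1]\ge|f(x')-f(x)|$.

\begin{lem}\label{lem:stop}
Let $m\ge1$ and $\eta\ge0$. Suppose that $E[S_{n+m}\mid\HH_n]\ge(1+\eta)S_n$ whenever $n$ is a visit. Then, as $k\to\infty$,
\begin{equation}\label{eq:stop}
(1+\eta)^{k-1}|f(x')-f(x)|\le C\sum_{k\le n\le km/\varepsilon}\rho^{-n}E\big[\min(1,\dist(\Delta_n,W))\big]+o(1).
\end{equation}
\end{lem}
\begin{proof}
Let $\sigma_1$ be the first visit, and let $\sigma_{k+1}$ be the first visit at or after $\sigma_k+m$. If $\sigma_k\ge n$, then $\nu_n\le km$. Since $S_n\le\|f\|_V\rho^{-n}H_n$, Lemma \ref{lem:visits} shows that $\sigma_k<\infty$ almost surely and that
\begin{equation}\label{eq:ui}
E[S_n;\,\sigma_k\ge n]\le C(s/\rho)^n\qquad\text{for }n\ge km/\varepsilon,
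\end{equation}
with $C$ independent of $k$. Apply optional sampling to the stopping times truncated at $n$, and let $n\to\infty$ using \eqref{eq:ui}. This gives $E[S_{\sigma_1}]\ge E[S_1]$ and
$$E[S_{\sigma_{k+1}}]\ge E[S_{\sigma_k+m}]\ge(1+\eta)E[S_{\sigma_k}].$$
So the left side of \eqref{eq:stop} is at most $E[S_{\sigma_k}]=\sum_{n\ge k}E[S_n;\,\sigma_k=n]$. By \eqref{eq:ui}, the terms with $n>km/\varepsilon$ sum to $o(1)$. At a visit, $S_n\le C\rho^{-n}\min(1,\dist(\Delta_n,W))$, because $\tilde f$ is locally Lipschitz and $W$-periodic.
\end{proof}

\subsubsection{Existence of a direction without cancellation}

\begin{lem}\label{lem:direction}
There is a $v\notin W$ such that the numbers $D\phi(0)v$, $\phi\in\F$, all lie on one ray.
\end{lem}
\begin{proof}
Suppose that there is no such $v$.

\paragraph{Step 1: For some $\varepsilon_0>0$, every aligned $\delta\notin N$ has $\dist(\delta,N)\ge\varepsilon_0$.}
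Otherwise, passing to shortest vectors in cosets of $N$, we find nonzero aligned vectors $\delta_m\to0$ orthogonal to $W$. Along a subsequence, their rays $\alpha_m\R_+$ satisfy $\alpha_m\to\alpha$, and $\delta_m/|\delta_m|\to v$. Then $v\notin W$ and $D\phi(0)v\in\alpha\R_+$ for all $\phi\in\F$, contrary to our supposition.

\paragraph{Step 2: Every aligned vector lies in $N$.}
Suppose that $\delta\notin N$ is aligned. By (F2) we can start at $x$ and $x'=x+\delta$ with $f(x)\ne f(x')$. By (F1), every $\Delta_n$ is aligned and the events $A_n=\{\Delta_n\notin N\}$ decrease.

For fixed maps $g_1,\ldots,g_n\in\G$, the quantity $\dist(\Delta_n,N)$ is a continuous function of the noises, which range over a connected set. By Step 1 it takes values in $\{0\}\cup[\varepsilon_0,\infty)$. Hence $A_n$ depends only on $g_1,\ldots,g_n$. Moreover $|\Delta_n|\ge\varepsilon_0$ on $A_n$, so \eqref{eq:tau} gives $\Prob(A_n)\le Cp_n(x,x')$. Thus $\rate(\Prob(A_n))\le\rho$.

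Now let $(Y_n,Y_n')$ be the admissible coupling from $(x,x')$ that uses the same maps $g_n$ and maximizes the probability of meeting at every step. Once the copies meet, they stay together. Given the whole sequence of maps, $Y_n$ has the law of $X_n$ and $Y_n'$ has the law of $X_n'$. Given the maps and the past, each visit produces a meeting with probability at least
$$\eta_0=1-\sup_{|w|\le2R}\tau(w)>0.$$
Put $B_n=A_n\cap\{Y_n\ne Y_n'\}$. Conditioning on the maps and using Lemma \ref{lem:visits},
$$\Prob(B_n)\le(1-\eta_0)^{\varepsilon n}\Prob(A_n)+Cs^n,$$
so $\rate(\Prob(B_n))<\rho$. The events $B_n$ decrease, so $w_n=E[V(Y_n)+V(Y_n');\,B_n]$ satisfies $w_n\le\kappa w_{n-1}+2\gamma\Prob(B_{n-1})$. Hence $\rate(w_n)<\rho$.

On the other hand, $f(X_n')=f(X_n)$ outside $A_n$, and $A_n$ depends only on the maps. Therefore
$$\lambda^n(f(x')-f(x))=E[f(X_n')-f(X_n);\,A_n]=E[f(Y_n')-f(Y_n);\,B_n].$$
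The right side has modulus at most $\|f\|_Vw_n$. This contradicts $|\lambda|=\rho$.

\paragraph{Step 3: Cancellation is uniform.}
We claim that for some $m\ge1$ and all $|u|,|u'|\le R$,
\begin{equation}\label{eq:loss}
\rho^{-m}E|\Phi_m(u')-\Phi_m(u)|\ge(1+1/m)\,|\tilde f(u')-\tilde f(u)|.
\end{equation}
Otherwise \eqref{eq:loss} fails for each $m$ at some pair $u_m,u_m'$. Write $\tilde f(u_m')-\tilde f(u_m)=a_m\alpha_m$ with $a_m>0$ and $|\alpha_m|=1$. Let $\delta_m$ be a shortest vector in $u_m'-u_m+N$. Then $\delta_m\perp W$, $0<|\delta_m|\le2R$ and $a_m\le C|\delta_m|$. Put
$$\xi_{n,m}=\rho^{-n}\alpha_m^{-1}\big(\Phi_n(u_m+\delta_m)-\Phi_n(u_m)\big).$$
Then $E[\xi_{n,m}]=a_m$. Also, $E|\xi_{n,m}|$ is nondecreasing in $n$, by Jensen's inequality and $Pf=\lambda f$. So for $n\le m$,
$$E\left[\frac{|\xi_{n,m}|-\re\xi_{n,m}}{|\delta_m|}\right]\le\frac{a_m}{m|\delta_m|}\le\frac Cm.$$
Pass to a subsequence along which $u_m\to u$, $\alpha_m\to\alpha$, $\delta_m\to\delta$ and $\delta_m/|\delta_m|\to v$. For fixed $n$, the nonnegative integrand converges, and by Fatou's lemma its limit is zero almost surely.

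If $\delta\ne0$, this says that $\Phi_n(u+\delta)-\Phi_n(u)\in\alpha\R_+$ almost surely for every $n$. By the support principle and translation invariance, $\delta$ is aligned. But $\dist(\delta,N)=|\delta|>0$, which contradicts Step 2.

If $\delta=0$, it says that $D\Phi_n(u)v\in\alpha\R_+$ almost surely for every $n$. In the same way $D\phi(0)v\in\alpha\R_+$ for all $\phi\in\F$. But $v$ is a unit vector orthogonal to $W$, which contradicts our supposition. This proves \eqref{eq:loss}.

\paragraph{Step 4: Conclusion.}
Take $x,x'$ with $f(x)\ne f(x')$. At a visit $n$, Jensen's inequality and \eqref{eq:loss} give
$$E[S_{n+m+1}\mid\HH_n]\ge\rho^{-n-m}E\big[|f(X'_{n+m})-f(X_{n+m})|\bigm|\HH_n\big]\ge(1+1/m)S_n.$$
Apply Lemma \ref{lem:stop} with $m+1$ in place of $m$ and with $\eta=1/m$. The left side of \eqref{eq:stop} grows exponentially in $k$. By \eqref{eq:tau}, the right side is at most
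$$C\sum_{n\le k(m+1)/\varepsilon}\rho^{-n}p_n(x,x')+o(1).$$
This grows subexponentially, because $\rate(p_n(x,x'))\le\ros=\rho$. We have reached a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Take $v$ and its ray $\alpha\R_+$ from Lemma \ref{lem:direction}, and let $\Lambda=\{\alpha^{-1}D\phi(0):\phi\in\F\}$. The common kernel of $\Lambda$ is $W$, and (ii) holds. Differentiating \eqref{eq:closed} at $u=0$ gives (i).

For $\phi\in\F$ we have $\phi(v)-\phi(0)=\int_0^1D\phi(tv)v\,dt$. By translation invariance the integrand lies in $\alpha\R_+$, and for some $\phi$ it is nonzero at $t=0$. So $v$ is aligned and $v\notin N$. By (F2) there is an $x$ with $f(x+v)\ne f(x)$. For these starting points, Lemma \ref{lem:stop} with $m=1$ and $\eta=0$ shows that the tails of the series $\sum_n\rho^{-n}E[\dist(\Delta_n,W)]$ do not tend to zero. The series therefore diverges, which gives (iii).
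\end{proof}

\subsection{Lemmas for the examples}\label{pf:examples}

\begin{proof}[Proof of Lemma \ref{lem:primitive}]
Let $M_0\in\M$ be positive definite. Fix $v\ne0$, and let $E_n$ be the span of the vectors $M_n\cdots M_1v$. Since $M_0E_n\subset E_{n+1}$, the dimension of $E_n$ is eventually equal to some $k\ge1$. From then on $E_{n+1}=M_0E_n$, and $ME_n\subset E_{n+1}$ for all $M\in\M$. The $k$th exterior power of $M_0$ is positive definite, so the normalized iterates of any nonzero vector under it converge. Hence $E_n$ converges to a $k$-dimensional subspace. The limit is invariant, so $k=d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sin}]
Let $\beta=e^{-1/2}$ and $Y=u+Z_1$. From $E[e^{ikY}]=e^{iku-k^2/2}$ and its derivatives in $k$, we get $E[g(Y)]=\frac12(u-\beta\sin u)$ and
\begin{align*}
8E[g(Y)^3]={}&u^3+\tfrac92u-3\beta(u^2\sin u+2u\cos u)-\tfrac32\beta^4(u\cos2u-2\sin2u)\\
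&-\tfrac34\beta\sin u+\tfrac14\beta^9\sin3u.
\end{align*}
Differentiating,
\begin{align*}
\frac{d}{du}E[G(Y)]={}&\tfrac12(1-\beta\cos u)+\tfrac38\Big[u^2(1-\beta\cos u)+\tfrac32-\tfrac94\beta\cos u\\
&\qquad+\beta^4\big(\tfrac32\cos2u+u\sin2u\big)+\tfrac14\beta^9\cos3u\Big].
\end{align*}
Put $t=1-\cos u\in[0,2]$. Using $\cos 3u\le1$ and $\frac32\cos2u+u\sin2u\le\sqrt{9/4+u^2}\le\frac32+\frac{u^2}{3}$, we obtain
$$\frac{d}{du}E[G(Y)]\le0.325+0.82\,t+u^2(0.17+0.23\,t).$$
It remains to check that $0.82\,t\le u^2(0.83-0.23\,t)$. Since $|u|\ge2\arcsin\sqrt{t/2}$ and $\arcsin y\ge y+y^3/6$ on $[0,1]$, we have $u^2\ge t(2+t/3)$. The concave function $(2+t/3)(0.83-0.23\,t)$ exceeds $0.98$ at $t=0$ and at $t=2$, and hence on all of $[0,2]$.
\end{proof}

\end{document}
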